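# Overheard Scheduling Instants in Large Population Games: Tight Bounds for Scalar Gaussian Agents under Scarce Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far age-based scheduling of $N$ networked agents can be improved when an agent overhears *when* some others are served, though not what they receive. The plants are scalar, Gaussian and independent. A Base Station (BS) observes their states and inputs, and serves at most $\alpha N$ agents per slot over an error-free downlink. We let $\alpha\to0$, with $N$ large in terms of $\alpha$ in the constructions.

We first treat unstable poles $\exp(c_i\alpha\ln(1/\alpha))$ and cells of fixed size $d$ with an arbitrary overhearing graph. The least weighted age of information (WAoI) is $\alpha^{-2-2\lambda+o(1)}$, where $\lambda$ is the value of a deterministic draining problem on the graph, except at parameters where that value jumps. For identical plants, $\lambda$ equals $c$ without overhearing, is proportional to the domination number for small $c$, and equals $\max\{c/d,c-1\}$ for complete cells. Thus, for $c\ge2$, pairing the agents gains a factor $\alpha^{-2+o(1)}$, and no fixed graph has a better exponent.

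Next, for integrators in complete cells, we prove that the least mean-square error improves on age-based scheduling by the factor $(1+o(1))(d+2)\tanh(\ln(1/\alpha)/d)$, uniformly in $d$. Finally, for identical plants, we carry these gains over to an $O(N^{-1/2})$-Nash equilibrium of the consensus game.

## I. Introduction

Large networked control systems share a downlink on which only a small fraction of the agents can be updated at once. The scheduler of such a system communicates both through the packets that it forwards and through the instants at which it forwards them. On a shared medium, these instants may be visible to nearby agents even when the packets are private.

In this paper, we study the value of that visibility in the game of Aggarwal, Zaman, Bastopcu and Başar [1]. There, the BS receives every plant state, and each decoder records its own scheduling instants. The scheduler of [1] uses only ages, so these instants say nothing about the states, and its asymptotic optimality is relative to schedules of that kind.

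When each agent is served once in $1/\alpha$ slots, the choice of an instant can carry about $\ln(1/\alpha)$ nats. This is of little use to the addressee, whose packet already contains its exact state. It can be of great use to a neighbor, although the two plants are independent. We determine how much.

**Related Literature:** The scheduler of [1] was modified in [2], which also treats erasures and remains age-based. For a scalar random walk, event-triggered sampling improves on periodic sampling by a factor of three [3], and a similar gain appears in networks of many sources [7]. Multidimensional integrators are treated in [4]. For a single source, symmetric thresholds remain optimal when the decoder exploits silence [5], [6]. State-dependent scheduling is studied further in [8]–[10], and signaling through the scheduling decision in [8], [9].

That timing carries information is classical [11], and timing channels have been used to stabilize a single plant [12]. Actions also serve as messages in repeated games [13]. Our question differs in that each transmission both resets one agent and informs several others. To our knowledge, the resulting dependence on the overhearing graph and on the cell size has not been determined before.

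**Contribution:** Write $L=\ln(1/\alpha)$. All results concern scalar Gaussian plants under Assumption 1 below. The lower bounds hold for every $N$, and the constructions need $N$ large in terms of $\alpha$.

- For poles $e^{c_i\alpha L}$ and any fixed overhearing graph, we reduce the optimal exponent as $\alpha\to0$ to a deterministic problem (Theorem 1). The bounds match unless the value of that problem jumps at the given parameters. The lower bound covers all state-dependent schedulers and nonlinear decoders.
- We solve the deterministic problem in several cases (Proposition 3). Without overhearing, state information does not improve the exponent of age-based scheduling. With overhearing, the largest gain is $\alpha^{-2+o(1)}$. The exponent is NP-hard to compute and can be discontinuous in the pole.
- For integrators in complete cells of any size $d$, we show that the optimal gain in mean-square error is asymptotically $(d+2)\tanh(L/d)$. The optimal gain in WAoI has the same order (Theorem 2). The known factor of three is the case $d=1$.
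- For identical plants, we show that the constructed schedulers support approximate Nash equilibria with correspondingly lower costs (Theorem 3).

**Organization:** Section II formulates the problem and Section III gives two reductions. Sections IV and V treat unstable and marginally stable agents. Section VI returns to the game, and Section VII concludes.

**Notations:** We write $[d]=\{1,\dots,d\}$ and $x^+=\max\{x,0\}$. The Euclidean norm is $|\cdot|$. Shannon entropy is $\operatorname{Ent}(\cdot)$ and binary entropy is $H_2(\cdot)$, both in nats.

## II. System Model and Problem Formulation

### A. Consensus Problem

We use a scalar Gaussian version of the model in [1], started at zero. Agent $i\in[N]$ has dynamics
$$X^i[k+1]=a_iX^i[k]+U^i[k]+W^i[k],\qquad X^i[0]=0,$$
where $a_i\ge1$ and the $W^i[k]$ are independent standard Gaussians. With $\bar X=\frac1N\sum_jX^j$ and $Q,R>0$, its cost is
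$$J_i=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{k<T}\Big[Q\,(X^i[k]-\bar X[k])^2+R\,U^i[k]^2\Big].$$

Let $\xi^i$ be the state of the same plant with zero input. An agent knows its own inputs. Receiving or estimating $X^i[k]$ is therefore equivalent to receiving or estimating $\xi^i[k]$.

We set $\zeta^i[k]=1$ if the BS delivers $X^i[k]$ to agent $i$ in slot $k$, and $\zeta^i[k]=0$ otherwise. The age $\Delta^i[k]$ is the time since the last delivery, or since time $0$ if there has been none.

The population is divided into identical *cells* of $d$ agents. Within a cell, agent $i$ overhears a set $\mathcal N(i)\subseteq[d]\setminus\{i\}$. We call $i$ a *listener* of $j$ if $j\in\mathcal N(i)$. The cell is *complete* if every member overhears all the others.

**Assumption 1.**

1. The links are synchronous and free of errors and delays.
2. The BS observes all states and applied inputs, and hence $\xi$.
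3. The information $I^i[k]$ of agent $i$ consists of its past inputs, the states delivered to it, the decisions $\zeta^j[0],\dots,\zeta^j[k]$ for $j\in\mathcal N(i)\cup\{i\}$, and a public random seed independent of the noise.

When every $\mathcal N(i)$ is empty, this is the decoder information of [1], augmented by the seed.

### B. Centralized Scheduling Problem

A *policy* consists of a scheduler and decoders. The scheduler chooses $\zeta[k]$ as a function of the seed and $\xi[0],\dots,\xi[k]$. Decoder $i$ forms an estimate $Z^i[k]$ from $I^i[k]$, with error $e^i[k]=X^i[k]-Z^i[k]$.

**Problem 1.** Subject to $\sum_i\zeta^i[k]\le\alpha N$ for all $k$, minimize the mean-square error or the WAoI, defined respectively by
$$J^E=\limsup_{T\to\infty}\frac1{NT}\sum_{k<T}\sum_i\mathbb E\,e^i[k]^2,\qquad J^S=\limsup_{T\to\infty}\frac1{NT}\sum_{k<T}\sum_i\mathbb E\big[\Delta^i[k]\,e^i[k]^2\big].$$

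Call a scheduler *state-blind* if it does not depend on the noise. The best decoder is then the open-loop prediction from the last sample, whose mean-square error at age $t$ is
$$h_i(t)=\sum_{l<t}a_i^{2l}.$$
Minimizing $J^S$ over this class is the scheduling problem of [1].

For $a_i=1$, at most $\alpha N$ agents can have been last served in any one slot, and round robin asymptotically attains the resulting bounds. The state-blind optima for large $N$ are thus
$$J^E=\frac{1+o(1)}{2\alpha},\qquad J^S=\frac{1+o(1)}{3\alpha^2}.\tag{1}$$

## III. Scheduling Problem Analysis

We first show that a lower bound on the error gives one on the WAoI.

**Lemma 1.** If every policy has $J^E\ge M$, then every policy has $J^S\ge t\,(M-4\max_ih_i(t))$ for each integer $t\ge1$.

*Proof.* Keep the scheduler, and replace the estimate by the open-loop prediction whenever the age is below $t$. At age $j$, that prediction has error $\sum_{l=1}^ja_i^{l-1}W^i[k-l]$. This is a martingale in $j$, so by Doob's inequality its largest square over $j<t$ has mean at most $4h_i(t)$. The modified policy therefore gives $M\le4\max_ih_i(t)+J^S/t$. ∎

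Next, we show that the hard constraint can be met by staggering codes designed for small groups.

**Definition 1.** An *epoch code* of length $P$, for a group of $s$ agents in one cell, is a rule for slots $0,\dots,P-1$ with the following properties.

- It requests service for all $s$ agents in slot $0$. Later requests are causal functions of the group's noise since slot $0$.
- Each estimate is the open-loop prediction from a sample received in the epoch, plus a correction. The sample used and the correction are determined by the slot and by the group's instants that the agent has observed in the epoch.

Its *load* is the expected number of requests divided by $sP$. Its *distortion* is the mean-square error per agent and slot when all requests are granted.

**Lemma 2.** Fix $\alpha$ and finitely many epoch codes of length $P$, with loads below $\alpha$ and distortions at most $D$. Suppose that the agents are partitioned into groups, each equipped with one of these codes. For large $N$, some deterministic policy has
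$$J^E\le D+O(N^{-1/2}),\qquad J^S\le PJ^E.$$
Under it, $\mathbb E\,e^i[k]^2$ is bounded uniformly in $i,k,N$ and is eventually periodic in $k$.

*Proof.* Let $\alpha'<\alpha$ be the largest load, and note that $1/P\le\alpha'$. Assign the starting times $0,\dots,P-1$ cyclically to the groups with each code. Every group then repeats its code forever.

The number of requests in a slot is a sum of independent bounded variables. Its mean is at most $\alpha'N+O(1)$ and its variance is $O(N)$. Hence it exceeds $\alpha N$ with probability $O(1/N)$.

If it does not exceed $\alpha N$, grant all requests. Otherwise, grant only those that open an epoch. These number at most $N/P+O(1)\le\alpha N$. All ages then stay below $P$.

A code has finitely many possible corrections, so in every case $|e^i[k]|\le C(1+\sum|W^i|)$, where the sum is over the current epoch. By the Cauchy–Schwarz inequality, epochs containing an overflow add $O(N^{-1/2})$ to the distortion. Finally, the law of the errors is $P$-periodic from slot $3P$ on. ∎

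## IV. Scheduling of Unstable Agents

In this section, $d$, the overhearing graph and constants $c_1,\dots,c_d>0$ are fixed, and
$$a_i=e^{c_i\alpha L}.$$
This is the scale on which the error accumulated over about $1/\alpha$ slots is a power of $1/\alpha$. Indeed, for fixed $t>0$,
$$h_i(t/\alpha+O(1))=\alpha^{-1-2c_it+o(1)}.\tag{2}$$
For small $\alpha$, these poles violate the condition $a_i^2(1-\alpha)<1$ used in [1] and dropped in [2]. We therefore compare with the best state-blind scheduler.

### A. A Deterministic Draining Problem

Give each agent $i\in[d]$ a *level* $\ell_i$, which starts at zero and grows at rate $c_i$. An *event* addressed to $j$ has two effects.

- It sets $\ell_j$ to zero.
- It assigns *shares* $x_i\ge0$, of total at most one, to the listeners of $j$, and replaces each such $\ell_i$ by $(\ell_i-x_i)^+$.

Simultaneous events are executed in a specified order. One time unit will correspond to $1/\alpha$ slots, and level $\ell$ to an error of size $\alpha^{-1/2-\ell}$.

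**Definition 2.** A *plan* is a periodic sequence of events in which each period ends with one event addressed to every agent. Its *rate* is the number of events per unit time. Its *height* is the largest level reached. Let $r(\lambda)$ be the infimum of the rates of plans of height at most $\lambda$, and put
$$\lambda_-=\inf\{\lambda>0:r(\lambda)\le d\},\qquad\lambda_+=\inf\{\lambda>0:r(\lambda)<d\}.$$

Any $n$ events on $[0,\tau]$ yield a plan of the same height and of rate $(n+d)/\tau$. An infinite sequence of events therefore bounds $r$ by its long-run rate.

The function $r$ is nonincreasing and lies between $\max_ic_i/\lambda$ and $\sum_ic_i/\lambda$. Thus $0<\lambda_-\le\lambda_+<\infty$, with equality in the middle unless $r=d$ on an interval. Multiplying all $c_i$ by a common factor multiplies $r$ by that factor. Hence $\lambda_-=\lambda_+$ for all but countably many such factors, and at the exceptions the value jumps.

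### B. Lower Bound for Arbitrary Policies

A scheduler could mix information about several agents in one instant, and a decoder could exploit everything it has heard before. The next proof shows that neither improves the exponent. Its ordering step resembles the acyclic-subgraph bound of index coding [14].

**Proposition 1.** Let $0<\lambda<\lambda_-$. For all sufficiently small $\alpha$ and all $N$, every policy has $J^E\ge\alpha^{-1-2\lambda}$.

*Proof.* Suppose that policies with $J^E<\alpha^{-1-2\lambda}$ exist along a sequence $\alpha\to0$. Fix $\eta,\delta\in(0,1)$ and an integer $B\ge1$, and put $b=\lfloor\eta/\alpha\rfloor$.

**Step 1: A fixed timetable.** Choose a cell and a slot $k_0<T$ uniformly at random, with $T$ large. Put $k_l=k_0+lb$, and call $(k_{l-1},k_l]$ block $l$, for $l\in[B]$. Let $n_{j,l}$ count the transmissions to agent $j$ of the cell in block $l$.

The expected total count is at most $dB\eta$. By Markov's inequality,
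$$\sum_{j,l}n_{j,l}\le(1+\delta)dB\eta\tag{3}$$
with probability at least $\delta/2$. With $\theta=L\alpha^{-1/2-\lambda}$, we also have
$$|e^i[k_l]|\le\theta\quad\text{for all }i\in[d],\ l\in[B],\tag{4}$$
except with probability at most $2dB/L^2$.

Fix a cell and a $k_0$ for which (3) and (4) hold together with probability at least $\delta/3$. The number of tables $(n_{j,l})$ satisfying (3) does not depend on $\alpha$. After passing to a subsequence, one fixed table occurs together with (4) on an event $\mathcal E$ of probability at least $p_0>0$, where $p_0$ does not depend on $\alpha$.

**Step 2: A cut inequality.** Consider any family of triples $(i,u,v)$, with $0\le u<v\le B$, such that:

- $n_{i,l}=0$ for $u<l\le v$;
- the ranges $(u,v]$ belonging to the same agent are disjoint.

Let $\mathcal P$ be the set of pairs $(j,l)$ with $j\in\mathcal N(i)$ and $u<l\le v$ for some triple. Put $\nu=\sum_{(j,l)\in\mathcal P}n_{j,l}$. We claim that
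$$\sum_{(i,u,v)}\big(c_i\eta(v-u)-\lambda\big)\le\nu.\tag{5}$$

Let $Y$ list the exact instants of the transmissions counted in $\mathcal P$. On $\mathcal E$, it takes at most $b^\nu\le\alpha^{-\nu}$ values. Fix one such value $y$, and number the triples in nondecreasing order of $u$. For triple number $q$, write
$$\xi^i[k_v]=a_i^{k_v-k_u}\xi^i[k_u]+V_q.$$
Here $V_q$ is Gaussian with variance $h_i((v-u)b)$, and depends only on the noise of agent $i$ in $[k_u,k_v)$.

Let $\mathcal F_u$ be generated by the seed and all noise before $k_u$. On $\mathcal E\cap\{Y=y\}$, agent $i$ receives no sample in $(k_u,k_v]$, and everything it overhears there is specified by $y$. Its earlier information is $\mathcal F_u$-measurable. Thus (4) implies $|V_q-\phi_q|\le\theta$ for some $\mathcal F_u$-measurable $\phi_q$ depending on $y$.

The variable $V_q$ is independent of $\sigma(\mathcal F_u,V_1,\dots,V_{q-1})$. By the ordering, the corresponding events for all earlier triples belong to this $\sigma$-algebra. Successive conditioning, the bound on the Gaussian density, and (2) give
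$$p_0\le\alpha^{-\nu}\prod_{(i,u,v)}\frac{\theta}{\sqrt{h_i((v-u)b)}}=\alpha^{-\nu+\sum(c_i\eta(v-u)-\lambda)+o(1)}.$$
Letting $\alpha\to0$ proves (5).

**Step 3: From cuts to a plan.** Put $w_i=\lceil\lambda/(c_i\eta)\rceil+1$. Create a demand of size $c_i\eta$ for each pair $(i,u)$ such that $0\le u\le B-w_i$ and $n_{i,l}=0$ throughout $(u,u+w_i]$. This demand may be served by the pairs $(j,l)$ with $j\in\mathcal N(i)$ and $l\in(u,u+w_i]$. The pair $(j,l)$ has supply $n_{j,l}$.

Take any set of demands, and merge each agent's ranges into maximal ranges $(u,v]$. Such a range contains at most $v-u-w_i+1$ demands. Their total size is at most $c_i\eta(v-u)-\lambda$. By (5), the set can reach enough supply. The max-flow min-cut theorem now gives a flow that meets all demands.

Place $n_{j,l}$ events addressed to $j$ at time $l\eta$, and divide the flow out of $(j,l)$ equally among them as shares.

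Consider $\ell_i$ just before time $v\eta$. Let $u<v$ be the last index such that $\ell_i=0$ after the events at time $u\eta$. In blocks $u+1,\dots,v-1$, agent $i$ is not addressed and none of its shares is wasted. These blocks fully serve at least $(v-u-w_i)^+$ of its demands. Hence
$$\ell_i\le c_i\eta w_i\le\lambda+2c_i\eta.$$

By (3), the resulting plan has rate at most $(1+\delta)d+d/(B\eta)$. Since $B$ and $\delta$ are arbitrary, $r(\lambda+2\eta\max_ic_i)\le d$. For small $\eta$, this contradicts $\lambda<\lambda_-$. ∎

### C. Scheduling Policy with Hard Bandwidth Constraint

**Proposition 2.** Let $\lambda>\lambda_+$. For sufficiently small $\alpha$ and $N\ge N_0(\alpha)$, some deterministic policy has $J^E\le\alpha^{-1-2\lambda}$ and $J^S\le\alpha^{-2-2\lambda}$.

*Proof.* Choose a plan of rate below $d$ and height below $\lambda$, with period $\tau$. Apart from its $d$ closing events, let it have events addressed to $j_1,\dots,j_n$, with shares $x_{p,i}$. Levels depend continuously on the event times when the order is fixed. We may therefore take these times to satisfy $0<t_1<\dots<t_n<\tau$, with height $\lambda_1<\lambda$.

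Put
$$P=\lfloor\tau/\alpha\rfloor,\qquad k_p=\lfloor t_p/\alpha\rfloor,\qquad b=\lfloor1/(\alpha L)\rfloor,\qquad w=L\sqrt P,$$
with $k_0=0$, $t_{n+1}=\tau$ and $k_{n+1}=P$. The code serves everyone in slot $0$. For each $p\in[n]$, it serves $j_p$ in one slot of the *frame* $(k_p,k_p+b]$. For small $\alpha$, the frames are disjoint, and the load $(n+d)/(dP)$ is below $\alpha$.

Let $q_{p,i}=\lfloor b^{x_{p,i}}\rfloor$, where non-listeners have share zero. Since $\prod_iq_{p,i}\le b$, the position in the frame can encode one index from $[q_{p,i}]$ for each listener $i$. Define $\rho_{1,i}=a_i^{k_1}w$ and
$$\rho_{p+1,i}=a_i^{k_{p+1}-k_p}\Big(w+\mathbf 1\{i\ne j_p\}\,\rho_{p,i}/q_{p,i}\Big).\tag{6}$$

For each listener $i$, the BS divides $[-\rho_{p,i},\rho_{p,i}]$ into $q_{p,i}$ equal intervals. It encodes the interval containing $e^i[k_p]$, or any interval if none does. Here errors are computed as if all requests are granted. At the end of the frame, the listener adds $a_i^b$ times the midpoint to its estimate. Agent $j_p$ restarts its prediction from its new sample. A missing transmission causes no update.

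Except with probability at most $2dP^2e^{-L^2/2}$, we have
$$\Big|\sum_{l=k}^{k'-1}a_i^{k'-1-l}W^i[l]\Big|\le w\,a_i^{k'-k}\quad\text{for all }i\text{ and }0\le k<k'\le P.$$
On this event, induction gives $|e^i[k_p]|\le\rho_{p,i}$. The error is at most $a_i^b(\rho_{p,i}+w)$ within frame $p$, and at most $\rho_{p+1,i}$ between that frame and $k_{p+1}$. Before $k_1$ it is at most $\rho_{1,i}$. Also, $a_i^b\le e^{c_i}$.

Taking exponents in (6) reproduces the level dynamics:
$$\rho_{p,i}=\alpha^{-1/2-\ell_i(t_p-)+o(1)}.$$
The errors have fourth moments at most $\alpha^{-O(1)}$, so the exceptional event contributes $o(1)$. The distortion is therefore at most $\alpha^{-1-2\lambda_1+o(1)}$, and Lemma 2 completes the proof. ∎

**Theorem 1.** Suppose that Assumption 1 holds, that the overhearing graph is fixed, and that $a_i=e^{c_i\alpha L}$ with fixed $c_i>0$.

1. If $0<\lambda<\lambda_-$, then for small $\alpha$ and all $N$, every policy has $J^E\ge\alpha^{-1-2\lambda}$ and $J^S\ge\alpha^{-2-2\lambda}$.
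2. If $\lambda>\lambda_+$, then for small $\alpha$ and $N\ge N_0(\alpha)$, one policy satisfies both reverse inequalities.

*Proof.* Part 2 is Proposition 2. For part 1, apply Proposition 1 with some $\lambda'\in(\lambda,\lambda_-)$. Then use Lemma 1 with $t=\lfloor1/(\alpha L)\rfloor$, for which $h_i(t)\le te^{2c_i}=o(1/\alpha)$. ∎

### D. Analytical Characterization of the Exponent

Write $\lambda^*$ for the common value when $\lambda_-=\lambda_+$, and put $\bar c=\frac1d\sum_ic_i$. The *domination number* $\gamma$ is the least size of a set such that every agent belongs to it or overhears one of its members.

**Proposition 3.** For every graph, $\lambda_-\ge\bar c-1$. Without overhearing, $\lambda^*=\bar c$. If all $c_i$ equal $c$, the following also hold.

1. We have $\lambda_-\ge c\gamma/d$. If every agent has at most $q$ listeners and $c\gamma q<d$, then $\lambda^*=c\gamma/d$.
2. For a complete cell, $\lambda^*=\max\{c/d,\,c-1\}$.
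3. Suppose that $d\ge3$, that agents $2,\dots,d$ overhear agent $1$, and that there is no other overhearing. Then
$$\lambda^*=\begin{cases}c/d,&c<d/(d-1),\\[2pt] \tfrac12\big(c+\sqrt{c^2-4c/d}\,\big),&c>d/(d-1).\end{cases}$$

*Proof.* At height $\lambda$, an event lowers the sum of the levels by at most $\lambda+1$. Thus $r(\lambda)\ge d\bar c/(\lambda+1)$. Without overhearing, agent $i$ needs rate $c_i/\lambda$, and periodic service attains it. This proves the first two claims.

*Part 1.* The addressees in any interval longer than $\lambda/c$ must form a dominating set. Hence $r(\lambda)\ge c\gamma/\lambda$. If $q\lambda\le1$, equality is attained by addressing a smallest dominating set every $\lambda/c$ time units and giving each listener the share $\lambda$.

*Part 2.* The lower bound has been proved, as has the case $d=1$. For $d\ge2$, address the agents cyclically at spacing $t>1/d$, with all shares equal to $1/(d-1)$. If $ct\le1/(d-1)$, every event empties all levels. Otherwise, a level peaks at $dct-1$, just before its agent is addressed. The height is thus $\max\{ct,dct-1\}$. Let $t\downarrow1/d$.

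*Part 3.* The first case follows from part 1, so let $c>d/(d-1)$. If $\lambda\le1$, each event lowers $\ell_2+\dots+\ell_d$ by at most one. Then $r(\lambda)\ge(d-1)c>d$.

Now let $\lambda>1$. Let $x$ be the rate of events addressed to agent $1$, and $y$ the rate of the others. We need $x\ge c/\lambda$ and $x+\lambda y\ge(d-1)c$, so
$$x+y\ge cd/\lambda-c/\lambda^2.\tag{7}$$

To attain (7), address each agent exactly when its level reaches $\lambda$, with agent $1$ going first in a tie. Between consecutive events of agent $1$, a listener's level in $(0,\lambda)$ returns to the same value, and a zero level rises to $\lambda$.

We maintain the property that, at each event of agent $1$, at most one listener is below $\lambda$. Drain that listener first, and give any remaining share to one listener at level $\lambda$. Such a listener exists because $d\ge3$. The property is preserved and no share is wasted, so (7) holds with equality.

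The right side of (7) crosses $d$ exactly once on $(1,\infty)$, at the stated value. ∎

**Remark 1.** Without overhearing, the scheduler of Proposition 2 can be taken state-blind. The state-blind optimum of the WAoI is therefore $\alpha^{-2-2\bar c+o(1)}$. No fixed graph improves it by more than $\alpha^{-2+o(1)}$, and pairs of identical agents attain this gain when $c\ge2$. For $c=2$, pairing lowers the WAoI from $\alpha^{-6+o(1)}$ to $\alpha^{-4+o(1)}$.

**Remark 2.** Taking $c=1/d$ in part 1 gives $\lambda^*=\gamma/d^2$ for every graph. Computing the exponent is therefore NP-hard, since computing $\gamma$ is [21]. In part 3, $\lambda^*$ jumps from $1/(d-1)$ to $1$ as $c$ crosses $d/(d-1)$.

## V. Scheduling of Marginally Stable Agents

We now take $a_i=1$, which satisfies the pole condition of [1]. The cells are complete, and $d$ may depend on $\alpha$ and $N$. Define
$$g(d)=(d+2)\tanh(L/d).$$
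We use three standard facts.

- **(F1) Rearrangement** [18, Ch. 3]. Let $f^*$ be the symmetric decreasing rearrangement of an integrable $f\ge0$, and let $\varphi$ be the standard Gaussian density. Then $\int|x-z|^2f\ge\int|x|^2f^*$ for every $z$. Also, $\int_Af*\varphi\le\int_{A^*}f^**\varphi$, where $A^*$ is the centered ball with the volume of $A$.
- **(F2) Concentration** [19, Ch. 5]. If $F$ is $1$-Lipschitz and $w$ is centered Gaussian with covariance $bI$, then $\mathbb Ee^{t(F(w)-\mathbb EF(w))}\le e^{t^2b/2}$ for all real $t$.
- **(F3) Entropy power** [20, Ch. 2]. For $x\in\mathbb R^m$ and discrete $s$, let $\mathsf N(x|s)=e^{2\mathsf h(x|s)/m}/(2\pi e)$, where $\mathsf h$ is differential entropy. Adding independent Gaussian noise of covariance $bI$ increases $\mathsf N$ by at least $b$. Conditioning further on a variable with $M$ values multiplies it by at least $M^{-2/m}$. Every estimator satisfies $\mathbb E|x-z(s)|^2\ge m\,\mathsf N(x|s)$.

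### A. Lower Bound for Small Cells

The next lemma combines the rearrangement method of [5], [6] with a quartic value function of the kind used in [4].

**Lemma 3.** Every policy has $J^E\ge\dfrac1{2\alpha(d+2)}-\dfrac12$.

*Proof.* On $\mathbb R^d$, put
$$V(x)=\frac{\big((1/\alpha-|x|^2)^+\big)^2}{2d+4},\qquad\bar V=V*\varphi,\qquad\mu=\frac d{\alpha(d+2)}-\frac d2.$$
For standard Gaussian $W$,
$$\mathbb E(1/\alpha-|x+W|^2)^2=(1/\alpha-|x|^2)^2+(2d+4)(|x|^2-\mu).$$
Hence
$$\mu-|x|^2+\bar V(x)\le V(x)\tag{8}$$
when $|x|^2\le1/\alpha$. The left side is radially nonincreasing, and $V$ vanishes on and outside the boundary sphere. So (8) holds everywhere.

Let $S_t$ be a standard Gaussian walk from zero, $\tau\ge1$ a bounded stopping time, and $(z_t)$ a deterministic sequence. For $t\ge1$, let $f_t$ be the sub-probability density of $S_t$ on $\{\tau>t\}$. Put $A_t=\int\bar Vf_t^*$ and $A_0=\bar V(0)$.

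We have $f_1\le\varphi$ and $f_t\le f_{t-1}*\varphi$ for $t\ge2$. Since $V$ is a positive mixture of indicators of centered balls, (F1) and (8) give
$$\int(\mu-|x-z_t|^2)f_t+A_t\le\int Vf_t^*\le A_{t-1}.$$
Summing over $t$ and using (8) at zero,
$$\mathbb E\sum_{t=0}^{\tau-1}\big(\mu-|S_t-z_t|^2\big)\le\mu+\bar V(0)\le V(0).\tag{9}$$

Fix a cell, and cut $[0,T)$ at time $0$ and at every slot in which the cell is served. At a cut, condition on the seed, the cell's past noise and all noise of the other cells. The next cut, or $T$, is then a stopping time of the cell's walk. Until that time, the cell's estimates of $\xi$ are deterministic. Thus (9) applies to each piece.

Averaged over cells, there are at most $1+\alpha dT$ pieces. Hence $\mu-dJ^E\le\alpha dV(0)$, which is the claim. ∎

### B. Lower Bound for Large Cells

For large cells, we use the entropy-power recursion of data-rate theory [15]. The difficulty is that the number of transmissions and their addressees depend on the noise. We handle this through concentration and the selection inequality of [16], whose short proof is included.

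**Lemma 4.** For every $\epsilon>0$, there are $\delta>0$ and $d_0$ such that, if $\min\{d,L\}\ge d_0$, every policy has
$$J^E\ge\frac{1-\epsilon}{2\alpha d\tanh(L/d)},\qquad J^S\ge\frac{\delta^2(1-\epsilon)}{2\alpha^2d\tanh(L/d)}.$$

*Proof.* Fix an integer $B\ge1$ and $\delta\in(0,1/2)$. Throughout, $o(\cdot)$ refers to $\min\{d,L\}\to\infty$. Put
$$u=\frac1{\alpha d\tanh(L/d)},\qquad b=\lfloor u/B\rfloor,\qquad H=B^2b.$$
Then $H=(B-o(1))u\le Bu$ and $\alpha H=o(1)$.

**Step 1: The coarse schedule has small entropy.** Choose a cell and a slot $k_0\in[1/\alpha,T]$ uniformly at random. Divide $(k_0,k_0+H]$ into $B^2$ blocks of length $b$. Let $n_l$ count the transmissions to the cell in block $l$, and put $n=\sum_ln_l$.

Let $A\subseteq[d]$ be the set of agents served in $(k_0-\delta^2/\alpha,\,k_0+H]$. The other agents have age at least $\delta^2/\alpha$ throughout the window. We will count only their errors, which proves both bounds at once.

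The bandwidth limit gives $\mathbb En\le\alpha dH=o(d)$ and $\mathbb E|A|\le(\delta^2+o(1))d$. Let $\Theta=(A,n_1,\dots,n_{B^2})$. By subadditivity of entropy, and comparison of each count with a geometric law,
$$\operatorname{Ent}(\Theta)\le dH_2(\mathbb E|A|/d)+(\mathbb En+B^2)\ln2\le d\big(H_2(\delta^2)+o(1)\big).\tag{10}$$

**Step 2: A bound for each fixed coarse schedule.** Condition on the cell, $k_0$, the seed, the cell's noise before $k_0$, and all noise of the other cells. Fix a slot $k$ in block $l$. Fix also a possible value $\theta=(A,(n_j))$ of $\Theta$ with $|A|\le\delta d$. We do *not* condition on $\Theta=\theta$.

Let $\mathcal S_j$ be the set of schedules for block $j$ that have $n_j$ transmissions, all to $A$. Then
$$|\mathcal S_j|\le\binom{db}{n_j}\le\alpha^{-n_j}e^{\alpha db}.\tag{11}$$
A choice $s=(s_1,\dots,s_l)$ with $s_j\in\mathcal S_j$ determines the vector $z(s)$ of estimates of $\xi^i[k]$, $i\notin A$. Let $x_j$ be the vector of these agents' uncontrolled states at the end of block $j<l$, with $x_0$ taken at $k_0$ and $x_l$ at $k$. Put $w_j=x_j-x_{j-1}$.

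Define functions backwards by $G_l(x;s)=|x-z(s)|$ and
$$F_j(x;s_{<j})=\min_{s_j\in\mathcal S_j}G_j(x;s_{\le j}),\qquad G_{j-1}(x;s_{<j})=\mathbb E\,F_j(x+w_j;s_{<j}).$$
All of them are $1$-Lipschitz in $x$. Put $\Phi_\theta=G_0(x_0)$. If each $s_j$ is chosen by the end of block $j$, telescoping gives
$$|x_l-z(s)|\ge\Phi_\theta+Y,\qquad Y=\sum_{j=1}^l\big[F_j(x_j;s_{<j})-G_{j-1}(x_{j-1};s_{<j})\big].\tag{12}$$
Equality holds when every $s_j$ attains its minimum.

The summands of $Y$ are martingale differences, and (F2) gives $\mathbb Ee^{tY}\le e^{t^2H/2}$. Expanding at $t=0$, and integrating against a Gaussian in $t$, we obtain
$$\mathbb EY=0,\qquad\mathbb EY^2\le H,\qquad\mathbb Ee^{Y^2/(4H)}\le\sqrt2.\tag{13}$$

In particular, the minimizing choices have mean-square error at most $\Phi_\theta^2+H$. To bound that error from below, put
$$\beta=e^{-2L/((1-\delta)d)},\qquad y_0=0,\qquad y_j=(y_{j-1}+b)\beta^{n_j},$$
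and note that $y_j\le H$. By (F3) and (11), the error is at least $(1-\delta)d\,e^{-4\alpha H}(y_l-b)^+$. Therefore
$$\min\{\Phi_\theta^2/d,\,H\}\ge y_l-b-(\delta+o(1))H.\tag{14}$$

**Step 3: The actual schedule.** For each such $\theta$, take $s_j$ to be the actual schedule of block $j$ if it lies in $\mathcal S_j$, and a fixed element of $\mathcal S_j$ otherwise. Call the resulting sum $Y_\theta$. For values $\theta$ with $|A|>\delta d$, set $Y_\theta=0$.

Now remove the conditioning, and let $p$ be the law of $\Theta$. Jensen's inequality and (13) give
$$\frac{\mathbb EY_\Theta^2}{4H}-\operatorname{Ent}(\Theta)\le\ln\mathbb E\big[p(\Theta)e^{Y_\Theta^2/(4H)}\big]\le\ln\sum_\theta p(\theta)\,\mathbb Ee^{Y_\theta^2/(4H)}\le\ln\sqrt2.$$

When $|A|\le\delta d$, (12) implies
$$\sum_{i\notin A}e^i[k]^2\ge\min\{\Phi_\Theta^2,dH\}-2\sqrt{dH}\,|Y_\Theta|.$$
The event $|A|>\delta d$ has probability at most $\delta+o(1)$. Combining these estimates with (10) and (14),
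$$\frac1d\,\mathbb E\sum_{i\notin A}e^i[k]^2\ge\mathbb Ey_l-b-(\psi(\delta)+o(1))H,\tag{15}$$
where $\psi(\delta)=2\delta+4\sqrt{H_2(\delta^2)}$ and $y_l$ is computed from the actual counts.

**Step 4: Averaging over the window.** Let $y(t)$ start at zero, grow with slope one on $[0,H]$, and be multiplied by $\beta$ exactly $n_l$ times at time $lb$. The average of $y_1,\dots,y_{B^2}$ is at least $\frac1H\int_0^Hy-\frac b2$.

Let $t_0,\dots,t_n\ge0$ be the lengths of the intervals between multiplications, so that $\sum_pt_p=H$. Then
$$\int_0^Hy=\tfrac12\,t^\top\Sigma t,\qquad\Sigma_{pq}=\beta^{|p-q|}.$$
The matrix $\Sigma$ is positive definite. For $n\ge1$, the vector $v=(1,1-\beta,\dots,1-\beta,1)/(1+\beta)$ solves $\Sigma v=\mathbf 1$. The Cauchy–Schwarz inequality gives $H^2\le(t^\top\Sigma t)(\mathbf 1^\top v)$, and hence
$$\frac1H\int_0^Hy\ge\frac{H}{2\big(1+n\frac{1-\beta}{1+\beta}\big)}.$$
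This also holds for $n=0$.

By concavity of $\tanh$, we have $\frac{1-\beta}{1+\beta}\le\frac{\tanh(L/d)}{1-\delta}$. Use Jensen's inequality in $n$, together with $\mathbb En\le\alpha dH$. The average of (15) over the window is then at least
$$u\left[\frac{B}{2\big(1+B/(1-\delta)\big)}-\frac3{2B}-B\psi(\delta)-o(1)\right].$$
Choose $B$ large, then $\delta$ small, and then $d_0$ large, so that the bracket is at least $(1-\epsilon)/2$. Letting $T\to\infty$ completes the proof. ∎

### C. A Threshold Policy for All Cell Sizes

One construction meets both lower bounds. A group waits until its error vector leaves a ball. The instant of its next transmission then describes the direction of that vector.

**Proposition 4.** As $\alpha\to0$, uniformly in $1\le s\le L^2$, a group of $s$ agents has an epoch code with load below $\alpha$ and distortion at most $(1+o(1))/(2\alpha g(s))$. Its length does not depend on $s$.

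*Proof.* Put
$$b=\Big\lfloor\frac1{\alpha L^5}\Big\rfloor,\qquad\beta=e^{-2(L-10\ln L)/s},\qquad\kappa=\Big(1-\frac1L\Big)\sqrt{1-\beta},$$
$$\sigma=\frac{1+1/L}\alpha,\qquad\rho=\frac{\sqrt\sigma}\kappa.$$
For large $L$, we have $1-\beta\ge1/(2L)$ and $\sigma\le\rho^2=O(L/\alpha)$.

**Step 1: A codebook.** There are $b$ unit vectors in $\mathbb R^s$ such that every unit vector has inner product at least $\kappa$ with one of them. We verify this by the usual random covering argument [17].

The cap $\{v:\langle v,v_0\rangle\ge\sqrt{1-\beta}\}$ projects onto an $(s-1)$-dimensional ball of radius $\sqrt\beta$. The area of the sphere is at most $2s$ times the volume of the unit $(s-1)$-ball. So the cap has normalized measure at least $\beta^{s/2}/(2s)=\alpha L^{10}/(2s)$. This also holds for $s=1$.

Thus $b$ independent uniform vectors all miss a given cap with probability at most $e^{-L^3/4}$. The sphere has an $L^{-2}$-net with at most $(3L^2)^s$ points. A union bound over the net proves the claim, since $L^{-2}\le\sqrt{1-\beta}/L$.

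**Step 2: The code.** After the opening slot, use $F=\lceil L^7\rceil$ frames of length $b$. Then $P=Fb+1\sim L^2/\alpha$. Let $x_j$ be the group's error at slot $jb$ when all requests are granted, so that $x_0=0$.

- If $|x_j|<\rho$, make no request in the next frame, and put $x_j'=x_j$.
- Otherwise, choose a codeword $v$ with $\langle v,x_j\rangle\ge\kappa|x_j|$. Request service for the first member of the group at the position in the frame that indexes $v$. At the end of the frame, each member adds its coordinate of $\kappa\rho v$ to its estimate. Put $x_j'=x_j-\kappa\rho v$.

The contents of these packets are ignored. Thus $x_{j+1}=x_j'+w_j$, where $w_j$ is independent Gaussian noise of covariance $bI$.

Put $y_j=|x_j|^2$ and $y_j'=|x_j'|^2$. Each request gives $y_j'\le y_j-\sigma$. Since $\mathbb Ey_{j+1}=\mathbb Ey_j'+sb$,
$$\sum_{j<F}\mathbb E(y_j-y_j')\le Fsb.\tag{16}$$
The load is therefore at most $1/P+1/\sigma$, which is below $\alpha$ for large $L$.

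**Step 3: The distortion.** We have $\mathbb Ey_{j+1}^2=\mathbb E(y_j')^2+(2s+4)b\,\mathbb Ey_j'+s(s+2)b^2$. Summing gives
$$(2s+4)b\sum_{j<F}\mathbb Ey_j'\le\mathbb Ey_F^2+\sum_{j<F}\mathbb E\big[(y_j-y_j')(y_j+y_j')\big].\tag{17}$$

By (F2), all $|w_j|$ are at most $w=2L\sqrt b$, except with probability at most $Fe^{-L^2/2}$. Since $2\rho w+w^2=O(\sigma/L)$, induction on this event gives $|x_j'|\le\rho$ and
$$y_j\le\rho^2+O(\sigma/L).\tag{18}$$
At a request, it follows that $y_j+y_j'\le(1+o(1))(2\rho^2-\sigma)$. In every case $|x_j|\le\sum_l|w_l|$, so the exceptional event contributes $o(1)$ to (17).

Combine (16)–(18), and use $\rho^2/(Fb)=O(1/L)$. We obtain
$$\frac1F\sum_{j<F}\mathbb Ey_j'\le(1+o(1))\frac{s(2\rho^2-\sigma)}{2s+4}.$$
Within the frame after slot $jb$, the group's mean-square error is at most $\mathbb Ey_j+sb$. By (16), its average exceeds the left side above by at most $2sb=o(\rho^2)$. Finally,
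$$2\rho^2-\sigma=\frac{1+o(1)}\alpha\cdot\frac{1+\beta}{1-\beta}=\frac{1+o(1)}{\alpha\tanh(L/s)}.$$
Dividing by $s$ gives the claim. ∎

**Theorem 2.** Suppose that Assumption 1 holds, that $a_i=1$, and that the cells are complete. For each $\epsilon>0$, there is $\alpha_0>0$ such that the following hold for all $\alpha<\alpha_0$ and every cell size $d$.

1. For all $N$, every policy has $J^E\ge(1-\epsilon)/(2\alpha g(d))$.
2. For $N\ge N_0(\alpha)$, some deterministic policy has $J^E\le(1+\epsilon)/(2\alpha g(d))$.
3. For $N\ge N_0(\alpha)$, the infimum of $J^S$ is within an absolute constant factor of $1/(\alpha^2g(d))$.

*Proof.* For part 1, use Lemma 4 when $d\ge d_0$. When $d<d_0$, use Lemma 3 and the uniform convergence $\tanh(L/d)\to1$.

For part 2, use Proposition 4 and Lemma 2. If $d\le L^2$, each cell is one group. Otherwise, split each cell into groups with sizes $s\in[L^2/3,L^2]$. Both $g(s)$ and $g(d)$ are then $(1+o(1))L$.

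For the lower bound in part 3, apply Lemma 4 with $\epsilon=1/2$. For the finitely many remaining values of $d$, let $M$ be the bound of Lemma 3, and apply Lemma 1 with $t=\lfloor M/8\rfloor$.

For the upper bound, use the code of Proposition 4 designed for $\alpha/2$, but end the epoch after $\lceil4/(\alpha b)\rceil$ frames. Its load is at most $3\alpha/4$, and $P=O(1/\alpha)$. By (18), its distortion is $O(\rho^2/s)=O(1/(\alpha\min\{s,L\}))$. Since $g(d)\le3\min\{d,L\}$, Lemma 2 completes the proof. ∎

**Remark 3.** Relative to (1), the optimal gain in $J^E$ is asymptotically $d+2$ for $d\ll L$ and $L$ for $d\gg L$. When $d\le L^2$, the construction needs only that everyone in a cell overhear one common member. The graph of Proposition 3, part 3, is then asymptotically as good as a complete cell for integrators. For unstable plants with $c>d/(d-1)$, it has a strictly worse exponent.

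## VI. $N$ Agent Consensus Problem

Let all agents have the same pole $a\ge1$. Let $K>0$ solve $K=Q+a^2KR/(K+R)$, and put
$$\Pi=\frac{aK}{K+R},\qquad\Gamma=(K+R)\Pi^2.$$
The closed-loop pole satisfies $|a-\Pi|<1$. The control law of [1] for the zero mean-field trajectory becomes
$$U^i[k]=-\Pi\,\mathbb E\big[X^i[k]\mid I^i[k]\big].\tag{19}$$
We call the cost obtained from $J_i$ by replacing $\bar X$ with zero the *regulation cost*.

**Theorem 3.** Suppose that Assumption 1 holds and that the plants are identical. Fix $\alpha$ and a scheduler from Lemma 2 with distortion bound $D$. Apply it to the processes $\varepsilon_i\xi^i$, where the $\varepsilon_i$ are independent uniform signs contained in the seed. Then (19) is an $O(N^{-1/2})$-Nash equilibrium among controls adapted to $I^i$, and
$$\frac1N\sum_iJ_i\le K+\Gamma D+O(N^{-1/2}).$$
Conversely, under any scheduler and adapted controls, the average regulation cost is at least $K+\Gamma\inf J^E$.

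*Proof.* The schedule depends only on $\xi$ and the seed. Hence the $\sigma$-algebra generated by $I^i[k]$, and the least mean-square error $m_i[k]$, do not depend on the controls. Completing squares gives
$$\mathbb E\sum_{k<T}\big(QX^i[k]^2+RU^i[k]^2\big)\ge TK+\Gamma\sum_{k<T}m_i[k]-K\,\mathbb EX^i[T]^2,\tag{20}$$
with equality under (19).

Suppose that the regulation cost is finite, and fix $\eta>0$. For large $T$, the interval $[T,(1+\eta)T]$ contains a horizon $T'$ with $\mathbb EX^i[T']^2=O(1/\eta)$. Apply (20) at $T'$, let $T\to\infty$, and then let $\eta\to0$. The regulation cost is at least
$$J_i^0=K+\Gamma\limsup_{T\to\infty}\frac1T\sum_{k<T}m_i[k].$$
Averaging over $i$ proves the converse.

For the given scheduler, Lemma 2 bounds $m_i[k]$ uniformly. Under (19), $\mathbb EX^i[k]^2$ is therefore uniformly bounded, and the regulation cost equals $J_i^0$. The eventually periodic errors in Lemma 2 dominate $m_i[k]$, so
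$$\frac1N\sum_iJ_i^0\le K+\Gamma D+O(N^{-1/2}).$$

The processes $\varepsilon_iX^i$ are functions of $(\varepsilon_j\xi^j)_j$, which is independent of the signs. The states of different agents are thus uncorrelated. Consequently, $\bar X$ and $\frac1N\sum_{j\ne i}X^j$ have second moments $O(1/N)$. The triangle inequality gives $\sqrt{J_i}\le\sqrt{J_i^0}+O(N^{-1/2})$.

A deviation by agent $i$ changes neither the schedule nor the other states. Since $X^i-\bar X=(1-\frac1N)X^i-\frac1N\sum_{j\ne i}X^j$, its cost $J_i'$ satisfies
$$\sqrt{J_i'}\ge\Big(1-\frac1N\Big)\sqrt{J_i^0}-O(N^{-1/2}).$$
Hence $J_i\le J_i'+O(N^{-1/2})$. ∎

In both regimes, $a\to1$ as $\alpha\to0$, so $K$ and $\Gamma$ tend to positive constants while the errors diverge. The gains in $J^E$ from Theorems 1 and 2 are therefore also gains in equilibrium cost over the law (19) with a state-blind scheduler.

## VII. Conclusion

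We have quantified the value of overheard scheduling instants for scalar Gaussian agents under scarce bandwidth. For poles $e^{c_i\alpha L}$ and a fixed overhearing graph, a draining problem gives the optimal exponent away from its jumps, and the largest gain over age-based scheduling is $\alpha^{-2+o(1)}$. For integrators in complete cells, the optimal gain in mean-square error is asymptotically $(d+2)\tanh(L/d)$.

The results are asymptotic and rely on exact slot timing. They leave open the exponent at a jump, vector plants, overheard packet contents, and channels with erasures or jitter.
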